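# Cauchy Tails of Monte Carlo Dropout in Wide Networks with Correlated Gaussian Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Monte Carlo (MC) dropout, a wide network with fixed, independently drawn weights has Gaussian pre-activations. Simulations have suggested that correlating the weights along rows and columns produces exponential tails instead. We ask how weak the correlation $c$ can be and still destroy Gaussianity, and which law appears in its place. For tanh-like activations and width $n$, the border lies at $c\asymp n^{-1/2}$. Below it, all layers are asymptotically Gaussian. On it, the limit is non-Gaussian from the fourth layer on, with sub-Gaussian tails. Above it, even layers saturate, and for $k\ge2$ layer $2k+1$ has a limit with tail $(\log t)^{k-2}/t$. Gaussian weights and a bounded activation thus yield a dropout law without a mean. For the logistic sigmoid, the limit stays Gaussian at every correlation. Finally, at depth of order $\log^2(c\sqrt n)$, the logarithm of a pre-activation converges to a reflected Brownian motion that splits explicitly into a weight part and a mask part.

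## 1. Introduction

MC dropout estimates predictive uncertainty by keeping the weights of a neural network (NN) fixed and resampling its dropout masks (Gal & Ghahramani, 2016). The samples are usually summarized by a mean and a variance, which is adequate when their law is close to Gaussian. Building on the Gaussian process limit of wide NNs (Neal, 1996; Matthews et al., 2018), Sicking et al. (2020) obtained such a law for independent Gaussian weights. They also simulated NNs whose weights are correlated along rows and columns, and saw roughly exponential tails that strengthen with depth. They did not derive the limit of these NNs, and left the border between the two behaviors open.

Related limit theorems mostly concern the law over random weights. Tsuchida et al. (2019) treat exchangeable weights whose shared components are of order $1/n$ after normalization, which corresponds to $c\asymp1/n$, and find mixtures of Gaussian processes. Power laws at infinite width have been obtained from heavy-tailed weights (Favaro et al., 2020; Jung et al., 2021) or heavy-tailed per-neuron variances (Lee et al., 2022). Independent Gaussian weights give sub-Weibull tails at finite width (Vladimirova et al., 2019), and their non-Gaussian corrections accumulate over depths of order $n$ (Li et al., 2021; Nica & Ortmann, 2026). Mean-field analyses of dropout assume independent weights (Schoenholz et al., 2017; Fernandez Sarmiento, 2026).

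In this paper we determine the dropout law of the correlated NN, conditionally on its weights. (i) We locate the border of the Gaussian regime at $c\asymp n^{-1/2}$ and describe the limit there (Sec. 2). (ii) Beyond the border we find power-law tails of index one, although all weights are Gaussian and all activations are bounded. Any offset in the activation removes the effect (Sec. 3). (iii) We let depth and width grow together, and show that the tails accumulate on a polylogarithmic depth scale (Sec. 4). All proofs are in the appendices.

## 2. Theoretical Analysis of Weakly Correlated Networks

Fix an input $x\in\mathbb R^d\setminus\{0\}$ and a keep rate $q=1-p\in(0,1)$. With $n_0=d$, $n_\nu=n$ for $\nu\ge1$, and $g^{(0)}=x$, the NN is

$$f^{(\nu+1)}_i=\frac1{\sqrt{n_\nu}}\sum_{j=1}^{n_\nu}w^{(\nu+1)}_{ij}g^{(\nu)}_j,\qquad g^{(\nu)}_j=z^{(\nu)}_j\phi(f^{(\nu)}_j)\quad(\nu\ge1).$$

The masks $z_j^{(\nu)}$ are independent Bernoulli($q$) random variables (RVs). The weights are

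$$w^{(\nu)}_{ij}=\sigma_nG^{(\nu)}_{ij}+\tau_n\big(a^{(\nu)}_i+b^{(\nu)}_j\big),\tag{1}$$

where all entries of $G,a,b$ are independent standard normals, $\sigma_n\to\sigma>0$ and $0\le\tau_n\to\tau<\infty$. The ensemble of Sicking et al. (2020, App. C) is the case $\sigma_n^2=(1-c)/(2q)$, $\tau_n^2=c/(4q)$.

We take $\phi=\mu+\psi$, where $\psi$ is odd and $C^1$, $\psi(\infty)=1$, and $0<\psi'(y)\le C(1+|y|)^{-4}$. The case $\mu=0$ contains tanh and erf. The logistic sigmoid has $\mu=1$, up to a factor that can be absorbed into the weights.

The *dropout law* of an RV is its conditional law given the weights. Our limits are functions of two independent families of RVs: *frozen* ones, which represent the weights, and *fresh* ones, which represent the masks. We write $\mathbf P_z$ and $\mathbf E_z$ for conditioning on the frozen family, and call the resulting law the dropout law of the limit. The notation $X_n\rightsquigarrow X$ means that the dropout law of $X_n$, as a random probability measure, converges in distribution to that of $X$.

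The decisive parameter is

$$\lambda_n=\tau_n^2\sqrt n,$$

which equals $c\sqrt n/(4q)$ in the original ensemble.

**Theorem 1.** *Let $\mu=0$ and $\lambda_n\to\lambda<\infty$. For each $\nu\ge2$ we have $f_1^{(\nu)}\rightsquigarrow F_\nu$, where the dropout law of $F_\nu$ is almost surely sub-Gaussian.*

- *If $\lambda=0$, this law is Gaussian, and the limit is the same as for independent weights.*
- *If $\lambda>0$, it is Gaussian for $\nu=2,3$ and almost surely non-Gaussian for every $\nu\ge4$.*

The limit is constructed in Appendix B. The parameter $\lambda_n$ arises from two consecutive layers. The column terms $b_j$ shift all neurons of one layer by a common amount of order $\tau_n$. The row terms $a_i$ of the next layer add up these $n$ shifts with coefficient $\tau_n/\sqrt n$.

The correlated part of a normalized weight matrix has operator norm of order $\tau_n\sqrt n$. Gaussianity therefore survives while this norm diverges, as long as it is $o(n^{1/4})$.

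## 3. Beyond the Border: Strongly Correlated Networks

The next theorem covers, in particular, every fixed $c\in(0,1)$.

**Theorem 2.** *Let $\mu=0$ and $\lambda_n\to\infty$. For each $k\ge1$,*

$$f_1^{(2k)}/\lambda_n\rightsquigarrow F_{2k},\qquad f_1^{(2k+1)}\rightsquigarrow F_{2k+1}.$$

*Almost surely, $F_{2k}$ is nonzero and has a sub-Gaussian dropout law, and $F_3$ has a Gaussian one. For $k\ge2$ there is a frozen RV $K_k\in(0,\infty)$ such that, almost surely,*

$$\mathbf P_z\big(|F_{2k+1}|>t\big)\sim K_k\,\frac{(\log t)^{k-2}}{t}\qquad(t\to\infty).$$

Thus the fifth layer has Cauchy tails, and each further pair of layers adds one logarithm. Passing to subsequences in Theorems 1 and 2, all layers have Gaussian limits if and only if $\lambda_n\to0$.

The proof in Appendix C rests on the following mechanism. The pre-activations have the form

$$f_i^{(\nu+1)}=\sigma_n\xi_i+A_\nu a_i+\tau_nT_\nu,\tag{2}$$

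where $\xi_i$ and $T_\nu$ are conditionally Gaussian and of order one, and $A_\nu$ is proportional to the total activation of layer $\nu$. When $|A_\nu|$ is large, only a fraction of order $1/|A_\nu|$ of the neurons is unsaturated and responds to the shift $\tau_nT_\nu$. Roughly, then,

$$A_{\nu+1}\approx q\sqrt{2/\pi}\;\frac{\lambda_nT_\nu}{|A_\nu|},\qquad |A_{\nu+2}|\approx|A_\nu|\,\Big|\frac{T_{\nu+1}}{T_\nu}\Big|.\tag{3}$$

Products of Gaussians, as in the toy model of Sicking et al., have exponential tails. Saturation produces *ratios* of Gaussians, which have Cauchy tails.

For trained NNs, Sicking et al. (2020, App. B) observed that the sigmoid suppresses non-Gaussian laws. They suggested boundedness together with a one-signed range as the cause. In the ensemble (1), any nonzero offset suffices.

**Theorem 3.** *Let $\mu\ne0$, and let $\tau_n\sqrt n$ converge in $[0,\infty]$. For each $\nu\ge2$ there are functions $m_n$ of the weights such that $f_1^{(\nu)}-m_n\rightsquigarrow F_\nu$, where the dropout law of $F_\nu$ is almost surely a nondegenerate Gaussian.*

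The offset fixes the leading order of $A_\nu$, so the NN never divides by a mask-dependent quantity.

## 4. Accumulation of Tails with Depth

By (3), $\log|A_\nu|$ moves like a centered random walk along layers of equal parity. At finite width it is confined, roughly, between $0$ and $\Lambda=\log\lambda_n$.

Recall that the *reflection in $[0,1]$* of a path $S$ is the path $S+P^--P^+$ with values in $[0,1]$, where $P^-$ and $P^+$ are nondecreasing and grow only when the reflected path is at $0$ and $1$, respectively. It depends continuously on $S$ in the uniform norm (Kruk et al., 2007).

**Theorem 4.** *Let $\mu=0$ and $\lambda_n\to\infty$. Let $B$ be a frozen and $B'$ a fresh standard Brownian motion, and let $\Gamma$ be the reflection in $[0,1]$ of*

$$\arcsin(q)\,B+\sqrt{\pi^2/4-\arcsin^2(q)}\;B'.$$

*For fixed $t>0$ and $\nu=2\lfloor t\Lambda^2\rfloor+1$,*

$$\frac1\Lambda\Big(\log|f_1^{(\nu)}|,\ \log|f_1^{(\nu+1)}|\Big)\rightsquigarrow(\Gamma_t,\ 1-\Gamma_t).$$

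For fixed $c$ we have $\Lambda\sim\frac12\log n$. At depth of order $\log^2n$, two forward passes through the *same* NN therefore give pre-activations that differ by a random power of the width. Averaged over the weights, $\Gamma_t$ becomes uniform on $[0,1]$ as $t\to\infty$.

The proof is in Appendix D. Its guiding idea comes from disordered systems. For $\psi=\operatorname{sign}$, and with fluctuation terms dropped, the variance $V_\nu$ of (2) across neurons obeys

$$V_{\nu+1}=\sigma^2q+\frac{2q^3\lambda_n^2}{\pi}\,\frac{N_\nu^2}{V_\nu}$$

with independent standard normals $N_\nu$. This is the continued fraction of the disordered chain of Dyson (1953). Its description by a random walk between two barriers is due to Eggarter & Riedinger (1978).

## 5. Discussion

At fixed depth, every limit above is either sub-Gaussian or has a power-law tail of index one. Exponential tails do not occur at infinite width for these activations. This is compatible with the simulations of Sicking et al. (2020). Their parameters $c=0.1$, $q=0.8$ and $100\le n\le2000$ give $\lambda_n$ between about $0.3$ and $1.4$, whereas the power law needs a range $1\ll t\ll\lambda_n$. We have run no simulations, and our theorems give no convergence rates.

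The results concern one input, bounded activations and untrained weights. Whether training produces the division mechanism (3) remains open. Where the mechanism is present, the limiting dropout law has neither a mean nor a variance, and quantiles are the appropriate summary.

## A. Reduction to a Finite-Dimensional Chain

Throughout, $N$ is a standard normal RV and $C$ is a positive constant that may change from line to line.

We run $R$ *copies* of the NN, with the same weights and independent masks, and index them by superscripts $r,r'$. Copies of a limit share the frozen RVs and have independent fresh ones. The following criterion is standard in exchangeability theory (Aldous, 1985).

**Lemma 1.** *If $(X_n^1,\dots,X_n^R)$ converges in distribution to $(X^1,\dots,X^R)$ for every $R$, then $X_n\rightsquigarrow X$.*

*Proof.* The case $R=1$ shows that the means of the random laws $\pi_n$ are tight, so the $\pi_n$ are tight. For bounded continuous $u_1,\dots,u_R$, the moments $\mathbf E\prod_r\int u_r\,d\pi_n=\mathbf E\prod_ru_r(X_n^r)$ converge. They determine the limit. ∎

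Let $\mathcal F_\nu$ be generated by the weights and masks of the layers up to $\nu$. Define

$$Q_\nu^{rr'}=\frac1{n_\nu}\sum_jg_j^{(\nu)r}g_j^{(\nu)r'},\qquad A^r_\nu=\frac{\tau_n}{\sqrt{n_\nu}}\sum_jg_j^{(\nu)r},\qquad T^r_\nu=\frac1{\sqrt{n_\nu}}\sum_jb_j^{(\nu+1)}g_j^{(\nu)r},$$

and $V_\nu^r=\sigma_n^2Q_\nu^{rr}+(A_\nu^r)^2$. We drop superscripts when one copy is considered. All entries of $Q_0$ equal $\|x\|^2/d$.

Equation (2) holds exactly. Given $\mathcal F_\nu$, the vectors $T_\nu,\xi_1,\dots,\xi_n\in\mathbb R^R$ are i.i.d. $\mathcal N(0,Q_\nu)$ and independent of the $a_i=a_i^{(\nu+1)}$. Let $\mathbf E'$ denote conditioning on $\mathcal F_\nu$ and $T_\nu$. Under it, the vectors $g_i^{(\nu+1)}\in\mathbb R^R$ are i.i.d. and bounded. Put $q_{rr}=q$, $q_{rr'}=q^2$ for $r\ne r'$, and

$$\kappa(V,\beta)=\int_0^1\mathbf E\,\psi'(\sqrt VN+u\beta)\,du,\qquad\text{so that}\qquad\mathbf E\,\psi(\sqrt VN+\beta)=\beta\,\kappa(V,\beta).$$

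The function $\kappa$ is continuous, positive, bounded and even in $\beta$. We obtain

$$Q^{rr'}_{\nu+1}=q_{rr'}\,\mathbf E'\big[\phi(f_1^{(\nu+1)r})\,\phi(f_1^{(\nu+1)r'})\big]+n^{-1/2}\tilde\Delta^{rr'}_{\nu+1},\tag{4}$$

$$A^r_{\nu+1}=q\mu\tau_n\sqrt n+q\lambda_n\,\kappa(V^r_\nu,\tau_nT^r_\nu)\,T^r_\nu+\tau_n\Delta^r_{\nu+1}.\tag{5}$$

Each entry of $\Delta$ and $\tilde\Delta$ is $n^{-1/2}$ times a sum of $n$ conditionally i.i.d., centered, bounded RVs. By Hoeffding's inequality, these entries are uniformly sub-Gaussian. By the Lindeberg theorem, $\Delta_{\nu+1}$ is asymptotically Gaussian whenever the conditional covariance of $g_1^{(\nu+1)}$ converges.

At fixed depth we argue by induction over layers. In each step, Skorokhod's representation theorem lets us treat the variables conditioned on as a deterministic convergent sequence.

**Lemma 2.** *For each $V_*>0$ there is $C$ such that, for all $V\ge V_*$ and $\beta\in\mathbb R$:*

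- *(a) $0\le1-\sqrt{\pi V/2}\,\kappa(V,\beta)\le C(1+\beta^2)/V$;*
- *(b) $\kappa(V,\beta)\ge C^{-1}/(\sqrt V+|\beta|)$;*
- *(c) $\mathbf E\,\psi(\sqrt VN+\beta)^2\ge\max\{C^{-1},\,1-C/\sqrt V\}$.*

*Proof.* Let $U$ have density $\psi'/2$. It is centered with finite variance, and

$$\mathbf E\,\psi'(\sqrt VN+\beta)=\sqrt{2/(\pi V)}\;\mathbf E\,e^{-(U-\beta)^2/(2V)}.$$

Part (a) follows from $0\le1-e^{-y}\le y$ for $y\ge0$.

For $|\beta|\le\sqrt V$, the last expectation is at least $\mathbf E\,e^{-1-U^2/V_*}$. Restricting the integral that defines $\kappa$ to $u\le\min\{1,\sqrt V/|\beta|\}$ gives (b).

For (c), the density of $\sqrt VN+\beta$ is at most $(2\pi V)^{-1/2}$. Hence $|\sqrt VN+\beta|\ge\sqrt{V_*}$ with probability at least $1-\sqrt{2/\pi}$, which gives the first bound. The second follows because $1-\psi^2$ is integrable. ∎

## B. Sub-Gaussian Limits

### B.1. Proof of Theorem 1

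Here $\tau=0$. By (4) and (5), $(Q_\nu,A_\nu)$ converges in distribution to the chain given by $A_0=0$, $T_\nu\sim\mathcal N(0,Q_\nu)$ and

$$A^r_{\nu+1}=q\lambda\,\kappa(V^r_\nu,0)\,T^r_\nu,\qquad Q^{rr'}_{\nu+1}=q_{rr'}\,\mathbf E_{\xi,a}\big[\psi(\sigma\xi^r+A^r_\nu a)\,\psi(\sigma\xi^{r'}+A^{r'}_\nu a)\big],\tag{6}$$

where $\xi\sim\mathcal N(0,Q_\nu)$ and $a\sim\mathcal N(0,1)$ are independent. By (2), $f_1^{(\nu+1)}$ converges to $\sigma\xi+A_\nu a$.

**Frozen and fresh variables.** We realize (6) as $R$ copies of one recursion. Its state consists of $A_\nu$, a number $D_\nu\ge0$ and a square-summable sequence $h_\nu$, with $V_\nu=\sigma^2(\|h_\nu\|^2+D_\nu)+A_\nu^2$. Start from $h_0=(\|x\|/\sqrt d,0,\dots)$ and $D_0=A_0=0$. Set

$$T_\nu=\omega_\nu\cdot h_\nu+\sqrt{D_\nu}\,\zeta_\nu,$$

where $\omega_\nu$ is a new frozen sequence of i.i.d. standard normals and $\zeta_\nu$ is a new fresh standard normal. Define $A_{\nu+1}$ by (6).

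Let $\gamma=(\gamma_1,\gamma_2,\dots)$ and $a$ be auxiliary i.i.d. standard normals. Fix an orthonormal basis of $L^2(\gamma,a)$ whose first element is $a$. Let $h_{\nu+1}$ be the coefficient sequence of

$$(\gamma,a)\mapsto q\,\mathbf E_N\,\psi\big(\sigma\gamma\cdot h_\nu+\sigma\sqrt{D_\nu}N+A_\nu a\big),$$

and put $D_{\nu+1}=q\,\mathbf E_N\psi(\sqrt{V_\nu}N)^2-\|h_{\nu+1}\|^2$. Jensen's inequality gives $D_{\nu+1}\ge pq\,\mathbf E_N\psi(\sqrt{V_\nu}N)^2>0$.

By induction, the copies of this recursion obey (6) with $Q_\nu^{rr'}=\langle h_\nu^r,h_\nu^{r'}\rangle+\mathbf 1_{r=r'}D^r_\nu$. Lemma 1 now yields

$$f_1^{(\nu+1)}\rightsquigarrow F_{\nu+1}=\sigma\big(\omega'\cdot h_\nu+\sqrt{D_\nu}\,\zeta'\big)+A_\nu a',$$

where $\omega',a'$ are new frozen and $\zeta'$ is a new fresh standard normal variable.

**Tails.** The bracket and $T_{\nu-1}$ are mixtures of centered Gaussians of bounded variance, and $|A_\nu|\le C|T_{\nu-1}|$. So the bracket and $A_\nu$ each satisfy $\mathbf E\,e^{Y^2/C}<\infty$. Almost surely, the same holds under $\mathbf E_z$, where $a'$ is a constant. Thus the dropout law is sub-Gaussian.

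**Gaussian cases.** If $\lambda=0$, then $A_\nu=0$ and $(h_\nu,D_\nu)$ is deterministic, exactly as for $\tau_n=0$. For any $\lambda$, the variables $h_1,D_1,A_1,h_2,D_2$ are frozen and $A_2$ is affine in $\zeta_1$. Hence $F_2$ and $F_3$ have Gaussian dropout laws.

**Non-Gaussian cases.** Let $\lambda>0$ and $\nu\ge3$. Gaussian integration by parts shows that the first coordinate of $h_\nu$ is

$$h_{\nu,1}=qA_{\nu-1}\,\kappa(V_{\nu-1},0).$$

It is bounded by $\|h_\nu\|\le1$ and has the sign of $T_{\nu-2}$. Since $D_{\nu-2}>0$, it takes both signs under $\mathbf P_z$. A bounded nonconstant RV is not Gaussian, so it has a nonzero cumulant of some order $m\ge3$.

Write $F_{\nu+1}=\sigma\omega'_1h_{\nu,1}+Y$, where neither $h_{\nu,1}$ nor $Y$ involves $\omega_1'$, and fix all other frozen RVs. The $m$-th cumulant of $F_{\nu+1}$ under $\mathbf P_z$ is a polynomial in $\omega'_1$ of degree $m$ with nonzero leading coefficient. It is therefore nonzero almost surely. ∎

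### B.2. Proof of Theorem 3

Call a covariance matrix *flat* if it equals $u\mathbf 1\mathbf 1^\top+u'I$, where $u,u'\ge0$ depend on nothing random except $T_0$, and not on $R$. A centered Gaussian vector with such a covariance consists of copies of $\sqrt u\,\omega+\sqrt{u'}\,\zeta$, with $\omega$ frozen and $\zeta$ fresh. Put $\chi_n=\tau_n\sqrt n$.

Suppose first that $\chi_n\to\chi<\infty$. Then $\tau=0$ and $\lambda_n\to0$, so (5) gives $A_\nu\to q\mu\chi$ for $\nu\ge1$. By (4) and induction, $Q_\nu$ has a flat limit, with $u'>0$ for $\nu\ge1$ because $q^2<q$. The claim follows from (2) and Lemma 1, with $m_n=0$.

Now let $\chi_n\to\infty$. Set $y_{1,n}=q\,\mathbf E'\phi(f_1^{(1)})$, which is a function of the weights. Then $A_1=\chi_ny_{1,n}+\tau_n\Delta_1$. The limit $y_1$ of $y_{1,n}$ is almost surely nonzero: it equals $q\mu$ if $\tau=0$, and it is strictly increasing in $T_0$ otherwise. Since $f^{(1)}$ is the same in all copies, $Q_1$ and the covariance of $\Delta_1$ have flat limits.

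Put $y_{\nu,n}=y_\nu=q\mu$ for $\nu\ge2$. Suppose that $Q_\nu$ has a flat limit and that $A^r_\nu/\chi_n\to y_\nu$ for all $r$. By (2), $\phi(f_i^{(\nu+1)r})\to\mu+\operatorname{sign}(y_\nu a_i)$, which does not depend on $r$. So $Q_{\nu+1}$ and the covariance of $\Delta_{\nu+1}$ have flat limits. Since $\lambda_n=\tau_n\chi_n$, Lemma 2(a) and (5) give

$$A_{\nu+1}-\chi_nq\mu=\tau\Big(q\sqrt{2/\pi}\,\frac{T_\nu}{|y_\nu|}+\Delta_{\nu+1}\Big)+o_P(1),$$

which closes the induction.

For layer $\nu+1$ take $m_n=\chi_ny_{\nu,n}a_1^{(\nu+1)}$. Given $T_0$ and $a_1^{(\nu+1)}$, the limit of the copies of $f_1^{(\nu+1)}-m_n$ is a linear combination of independent centered Gaussian vectors with flat covariances. The term $\sigma\xi_1$ has $u'>0$. Lemma 1 completes the proof. ∎

## C. Power-Law Limits: Proof of Theorem 2

### C.1. The limiting recursion

Let $\eta_k,\eta'_k,\eta''_k$ be independent RVs of the form $q\omega+\sqrt{pq}\,\zeta$, with $\omega$ a frozen and $\zeta$ a fresh standard normal. The copies of each have covariance $(q_{rr'})$. Let $\zeta_k$ be further fresh standard normals.

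Let $X_k$ be independent frozen isonormal processes on $L^2(\gamma,a)$, where now $\gamma,a$ are two independent standard normals. That is, $X_k$ is centered Gaussian with $\mathbf E\,X_k(h)X_k(h')=\langle h,h'\rangle$.

Start with $A_0=\tau d^{-1/2}\sum_jx_j$, $V_0=\sigma^2Q_0+A_0^2$, and a frozen $T_0\sim\mathcal N(0,Q_0)$. For $k\ge0$ define

$$\begin{aligned}
h_k(\gamma,a)&=q\,\mathbf E_N\,\psi\big(\sigma s_k(q\gamma+\sqrt{pq}N)+A_{2k}a+\tau T_{2k}\big),\\
D_k&=q\,\mathbf E_N\,\psi(\sqrt{V_{2k}}N+\tau T_{2k})^2-\|h_k\|^2\in(0,1],\\
T_{2k+1}&=X_k(h_k)+\sqrt{D_k}\,\zeta_k,\\
Y_k&=q\,\kappa(V_{2k},\tau T_{2k})\,T_{2k},\qquad s_{k+1}=\operatorname{sign}Y_k,\\
A_{2k+2}&=q\sqrt{2/\pi}\;T_{2k+1}/|Y_k|+\tau s_{k+1}\eta'_{k+1},\\
T_{2k+2}&=s_{k+1}\eta_{k+1},\qquad V_{2k+2}=\sigma^2q+A_{2k+2}^2.
\end{aligned}\tag{7}$$

For $k=0$, the term $s_k(q\gamma+\sqrt{pq}N)$ is replaced by $\sqrt{Q_0}\,\gamma$.

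For $k\ge1$, the function $h_k$ lies in the class $\{q\bar\psi(c_1\gamma+c_2a+c_3):c_i\in\mathbb R\}$, where $\bar\psi(y)=\mathbf E\,\psi(y+\sigma\sqrt{pq}N)$. A bounded monotone function composed with a finite-dimensional space of functions gives a VC-subgraph class. Such a class has polynomial $L^2$ covering numbers (van der Vaart & Wellner, 1996, Sec. 2.6). By the entropy criterion of Dudley (1967), $X_k$ has a version that is continuous, hence bounded, on the compact closure of the class. We use this version.

We claim that the NN variables $(Q_{2k},A_{2k},T_{2k})$ converge in distribution to the copies of (7), with $Q^{rr'}_{2k}=q_{rr'}s_k^rs_k^{r'}$ for $k\ge1$. This is clear for $k=0$, so assume it for $k$. By (4) and (5),

$$A_{2k+1}/\lambda_n\to Y_k,\qquad Q^{rr'}_{2k+1}\to\langle h_k^r,h_k^{r'}\rangle+\mathbf 1_{r=r'}D^r_k.$$

Hence $T_{2k+1}$ has the limit given in (7). Almost surely all $Y_k^r$ are nonzero, so (2) and Lemma 2(a) give

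$$\psi(f_i^{(2k+2)r})\to s^r_{k+1}\operatorname{sign}a_i,\qquad\lambda_n\,\kappa(V^r_{2k+1},\tau_nT^r_{2k+1})\to\sqrt{2/\pi}\,/\,|Y^r_k|.$$

The first limit has mean zero over $a_i$. Thus $Q_{2k+2}$ and the covariance of $\Delta_{2k+2}$ both tend to $(q_{rr'}s^r_{k+1}s^{r'}_{k+1})$. Given the preceding variables, $\Delta_{2k+2}$ and $T_{2k+2}$ therefore converge to independent Gaussian vectors with this covariance. Inserting this in (5) proves the claim for $k+1$.

By (2) and Lemma 1, the convergence in Theorem 2 holds with

$$F_{2k+1}=\sigma s_k\eta''_k+A_{2k}a'+\tau T_{2k},\qquad F_{2k+2}=Y_ka',\tag{8}$$

where $a'$ is a new frozen standard normal. The variables $Y_0,s_1,h_0,D_0$ are frozen, so $A_2$ and $F_3$ are Gaussian under $\mathbf P_z$. Moreover, $0<|Y_k|\le C|T_{2k}|$, and $|T_{2k}|=|\eta_k|$ for $k\ge1$. This proves the statement on even layers.

### C.2. Tail asymptotics

Fix the frozen RVs; constants may now depend on them. Adding a term with Gaussian tails, whether independent or not, leaves a tail asymptotic of the form $K(\log t)^j/t$ unchanged. By (8), it suffices to prove

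$$\mathbf P_z(|A_{2k}|>t)\sim K'_k\,(\log t)^{k-2}/t\qquad(k\ge2)\tag{9}$$

with $K'_k\in(0,\infty)$. For the same reason, $|A_{2k+2}|$ may be replaced by $Z=q\sqrt{2/\pi}\,|T_{2k+1}/Y_k|$.

Let $k\ge1$, and condition on $(s_k,A_{2k})=(s,A)$. This pair is independent of $(\eta,\zeta)=(\eta_k,\zeta_k)$. We have $Z=(1+|A|)J/|\eta|$, where

$$J(s,A,\eta,\zeta)=\frac{\sqrt{2/\pi}\;\big|X_k(h_k)+\sqrt{D_k}\,\zeta\big|}{(1+|A|)\,\kappa(\sigma^2q+A^2,\tau\eta)}.$$

The function $J$ is continuous in $\eta$. By Lemma 2(b) and the boundedness of $X_k$,

$$J\le C_1(1+|\zeta|)(1+|\eta|)$$

uniformly in $(s,A)$. As $A\to\pm\infty$ and $\eta\to0$, we have $h_k\to\pm q\operatorname{sign}a$ in $L^2$ and $D_k\to pq$. By Lemma 2(a), $J$ then tends to

$$J_\pm=\big|\pm X_k(q\operatorname{sign}a)+\sqrt{pq}\,\zeta\big|.$$

Let $\rho$ be the Gaussian density of $\eta$ under $\mathbf P_z$, and put $\epsilon=(1+|A|)/t$. Substituting $\eta=\epsilon u$ gives

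$$\Pi:=\mathbf P_z(Z>t\mid s,A)=\epsilon\,\mathbf E_\zeta\int\mathbf 1\big\{|u|<J(s,A,\epsilon u,\zeta)\big\}\,\rho(\epsilon u)\,du.$$

If $2C_1(1+|\zeta|)\epsilon\le1$, the integrand vanishes for $|u|>2C_1(1+|\zeta|)$. The remaining values of $\zeta$ have probability $O(\epsilon^2)$. This bound and dominated convergence yield three facts:

1. $\Pi\le C\min\{1,\epsilon\}$, uniformly in $(s,A)$.
2. For fixed $(s,A)$ and $t\to\infty$, $\ \Pi/\epsilon\to2\rho(0)\,\mathbf E_\zeta J(s,A,0,\zeta)>0$.
3. As $|A|\to\infty$ and $\epsilon\to0$ jointly, $\ \Pi/\epsilon\to\theta_k:=2\rho(0)\,\mathbf E_\zeta J_\pm>0$. By the symmetry of $\zeta$, the sign does not matter.

For $k=1$ we have $\mathbf E_z|A_2|<\infty$. Facts 1 and 2 show that $t\,\mathbf P_z(Z>t)$ has a finite positive limit, which is (9) for $k=2$.

Now assume (9) for some $k\ge2$, and fix a large $M$. By fact 1, the ranges $|A|\le M$ and $|A|>t/M$ contribute $O((\log t)^{k-2}/t)$ to $\mathbf P_z(Z>t)$. In the remaining range, fact 3 gives $\Pi=(\theta_k+o_M(1))|A|/t$, where $o_M(1)\to0$ uniformly as $M\to\infty$. Integration by parts in (9) gives

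$$\mathbf E_z\big[|A_{2k}|;\ M<|A_{2k}|\le t/M\big]\sim K'_k\,\frac{(\log t)^{k-1}}{k-1}.$$

Letting $t\to\infty$ and then $M\to\infty$ proves (9) for $k+1$, with $K'_{k+1}=\theta_kK'_k/(k-1)$. The theorem follows with $K_k=|a'|K'_k$. ∎

## D. Growing Depth: Proof of Theorem 4

Put $\ell=\log\Lambda$ and $L=2\lfloor t\Lambda^2\rfloor+4$, and take $n$ large. For each copy define

$$u_\nu=\tfrac12\log V_\nu,\qquad N_\nu=T_\nu/\sqrt{Q_\nu},\qquad\delta_\nu=\log|N_{\nu+1}/N_\nu|.$$

If $Q_\nu=0$, let $N_\nu$ be an auxiliary independent standard normal, included in $\mathcal F_{\nu+1}$. Given $\mathcal F_\nu$, the RV $N_\nu$ is standard normal. Hence the $N_\nu$ of one copy are exactly i.i.d.

Let $\mathcal G$ be the event that, for all $\nu\le L$ and all $R$ copies, $\Lambda^{-3}\le|N_\nu|\le\ell$ and all entries of $\Delta_\nu,\tilde\Delta_\nu$ are at most $\ell$ in modulus. A union bound gives

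$$\mathbf P(\mathcal G^c)\le C\Lambda^2\big(\Lambda^{-3}+e^{-\ell^2/C}\big)\to0.$$

On $\mathcal G$ we have $|T_\nu|\le C\ell$ and $|\delta_\nu|\le4\ell$. Note also that $n^{-1/2}=\tau_n^2/\lambda_n\le Ce^{-\Lambda}$.

### D.1. Pathwise estimates

**Lemma 3.** *On $\mathcal G$, as long as all indices are at most $L$:*

- *(a) $u_\nu\ge-C$ and $|u_\nu+u_{\nu+1}-\Lambda|\le4\ell$. In particular, $|u_{\nu+2}-u_\nu|\le8\ell$.*
- *(b) If $\delta_\nu\ge\ell/5$, then $u_{\nu+2}\ge\ell/5-C$.*
- *(c) Let $H\in\{\ell/10,\,4\ell\}$ and $\nu\ge1$. If $u_\nu\le\Lambda-20\ell$ and $\min\{u_\nu,\,u_\nu+\delta_\nu\}\ge H$, then $|u_{\nu+2}-u_\nu-\delta_\nu|\le C\ell^2e^{-H}$.*

*Proof.* Let $V_*=\sigma^2\min\{q,Q_0\}/4$, let $C_*$ be the corresponding constant in Lemma 2, and let $Q_*=\min\{Q_0,\,q/(2C_*)\}$. We first show by induction that $V_\nu\ge V_*$ and $Q_\nu\ge Q_*$. Both hold for $\nu=0$.

Assuming them at $\nu$, (4) and Lemma 2(c) give $Q_{\nu+1}\ge Q_*$. Also, (5) and Lemma 2(a,b) give

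$$\frac{\lambda_n|N_\nu|}{C(e^{u_\nu}+\ell)}-C\ell\ \le\ |A_{\nu+1}|\ \le\ C\lambda_n|N_\nu|e^{-u_\nu}+C\ell.\tag{10}$$

If $V_\nu\le\Lambda$, the left side diverges. If $V_\nu>\Lambda$, then $Q_{\nu+1}\ge q/2$ by (4) and Lemma 2(c). In both cases $V_{\nu+1}\ge V_*$. Since $e^{u_{\nu+1}}=|A_{\nu+1}|+O(1)$, the bounds (10) also hold for $e^{u_{\nu+1}}$.

(a) The upper bound in (10) gives $e^{u_\nu}\le C\ell\lambda_n$ for all $\nu$, and then $e^{u_\nu+u_{\nu+1}}\le C\ell^2\lambda_n$. The lower bound gives

$$\lambda_n\Lambda^{-3}\le C(e^{u_\nu}+\ell)(e^{u_{\nu+1}}+\ell)\le C\ell^2e^{u_\nu+u_{\nu+1}}.$$

Taking logarithms proves (a).

(b) Since $\lambda_n|N_\nu|\ge\ell$, the upper bound gives $e^{u_{\nu+1}}+\ell\le C\lambda_n|N_\nu|$. The lower bound at $\nu+1$ then gives $e^{u_{\nu+2}}\ge e^{\delta_\nu}/C-C\ell$.

(c) Put $\hat u_{j+1}=\Lambda+\log\big(\sqrt{2q^3/\pi}\,|N_j|\big)-u_j$. Suppose that $u_{j-1},u_j\ge H$ and $\hat u_{j+1}\ge H-1$. By (4) and Lemma 2,

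$$Q_j=q+O(e^{-H}),\qquad\kappa(V_j,\tau_nT_j)=\sqrt{2/\pi}\;e^{-u_j}\big(1+O(\ell^2e^{-2H})\big).$$

So (5) gives $e^{u_{j+1}}=e^{\hat u_{j+1}}(1+O(\ell^2e^{-H}))+O(\ell)$, that is, $u_{j+1}=\hat u_{j+1}+O(\ell^2e^{-H})$.

This applies at $j=\nu$, because $u_{\nu-1}\ge16\ell$ by (a) and $\hat u_{\nu+1}\ge16\ell$. It then applies at $j=\nu+1$, because $u_{\nu+1}\ge16\ell$ and $\hat u_{\nu+2}=u_\nu+\delta_\nu+O(\ell^2e^{-H})$. ∎

### D.2. Time spent near the boundary

Near $u=0$, the errors in Lemma 3(c) are not small and could in principle hold the process there. The next lemma excludes this.

**Lemma 4.** *With $m=\lceil\Lambda^{0.9}\rceil$, we have $\max_{2m<\nu\le L}\mathbf P(u_\nu<30\ell)\to0$.*

*Proof.* Fix $\nu$ and look backwards, setting $\hat\delta_i=\delta_{\nu-2i}$ for $1\le i\le m$. These RVs are i.i.d. and distributed as the logarithm of the modulus of a standard Cauchy RV, so they are centered with finite variance. Extend them to an infinite i.i.d. sequence with partial sums $\hat S_i$, where $\hat S_0=0$.

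Let $M=\lceil\ell^2\rceil$. Call $i$ a *record* if $\hat S_i=\max_{j\le i}\hat S_j$. Call $i$ *successful* if both of the following hold:

- $\hat\delta_{i+M+1}\ge\ell/5$;
- the partial sums of $\hat\delta_{i+M},\dots,\hat\delta_{i+1}$, taken in this order, stay above $-\ell/20$ and end above $31\ell$.

By the Cauchy tail and Donsker's theorem, success has probability at least $\Lambda^{-1/5}/C$.

Let $i_1=0$, and let $i_{j+1}$ be the first record at or after $i_j+M+1$. These are finite stopping times, so their successes are independent trials. With probability tending to one, $\max_{i\le m/2}\hat S_i\ge\Lambda^{0.44}$. On $\mathcal G$ the steps are at most $4\ell$, so there are then at least $\Lambda^{0.44}/(4\ell)$ records up to $m/2$. Each record lies in some $[i_j,i_j+M]$, so at least $\Lambda^{0.4}$ trials begin by time $m/2$. Since $(1-\Lambda^{-1/5}/C)^{\Lambda^{0.4}}\to0$, a successful record $i\le m/2$ exists with probability tending to one, uniformly in $\nu$.

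Assume this event and $\mathcal G$, and suppose that $u_\nu<30\ell$. By Lemma 3(a), $u_{\nu-2j}\le30\ell+8\ell m\le\Lambda-20\ell$ for all $j\le m$. Now run the NN forwards.

First, Lemma 3(b) gives $u_{\nu-2(i+M)}\ge\ell/5-C$. Next, Lemma 3(c) with $H=\ell/10$ applies inductively to the following $M$ steps, with total error $O(\ell^4\Lambda^{-1/10})=o(1)$. Hence $u_{\nu-2i}\ge31\ell$.

Because $i$ is a record, the subsequent partial sums $\hat S_i-\hat S_j$, $j\le i$, are nonnegative. So Lemma 3(c) with $H=4\ell$ applies inductively to all remaining steps, again with total error $o(1)$. This gives $u_\nu\ge30\ell$, a contradiction. ∎

### D.3. The driving walk

For standard normals $N,N'$ with correlation $\rho$,

$$\operatorname{Cov}(\log|N|,\log|N'|)=\sum_{j\ge1}\frac{4^{j-1}((j-1)!)^2}{(2j)!}\,\rho^{2j}=\tfrac12\arcsin^2\rho.\tag{11}$$

This classical formula follows from the Hermite expansion. Indeed, integration by parts and the three-term recurrence give $\mathbf E[\log|N|\,\mathrm{He}_{2j}(N)]=\mathbf E[\mathrm{He}_{2j-1}(N)/N]=(-2)^{j-1}(j-1)!$.

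For each copy let

$$S_k=\sum_{j<k}\delta_{2j}=\sum_{\nu<2k}(-1)^{\nu+1}\big(\log|N_\nu|-\mathbf E\log|N|\big).$$

The summands on the right are martingale differences. Each has a fixed law up to sign, so the Lindeberg condition holds. Their conditional variance is $\pi^2/8$. Their conditional covariance between copies $r\ne r'$ is given by (11) with $\rho=Q_\nu^{rr'}/\sqrt{Q_\nu^{rr}Q_\nu^{r'r'}}$.

On $\mathcal G\cap\{u^r_{\nu-1},u^{r'}_{\nu-1}\ge30\ell\}$, both copies have $|A_{\nu-1}|\ge\Lambda^{29}$ and $|T_{\nu-1}|\le C\ell$. Then (2) and (4) give

$$Q_\nu^{rr'}=q^2\operatorname{sign}(A^r_{\nu-1}A^{r'}_{\nu-1})+o(1),\qquad Q^{rr}_\nu,\ Q_\nu^{r'r'}=q+o(1),$$

uniformly in $\nu$. Thus $|\rho|=q+o(1)$. By Lemma 4, the expected number of layers where this fails is $o(\Lambda^2)$.

Hence, at each time $t'\le t$, the predictable covariations of $S^r_{\lfloor t'\Lambda^2\rfloor}/\Lambda$ converge in probability. The limit is $t'\pi^2/4$ for $r=r'$ and $t'\arcsin^2q$ otherwise. The martingale functional central limit theorem (Ethier & Kurtz, 1986, Thm. 7.1.4) shows that these processes converge jointly to Brownian motions with these covariances. These are $R$ copies of

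$$\arcsin(q)\,B+\sqrt{\pi^2/4-\arcsin^2q}\;B'.\tag{12}$$

### D.4. Reflection

Let $I=[20\ell,\Lambda-20\ell]$. On $\mathcal G$, Lemma 3(a) shows that $u_{2j}\notin I$ implies $\min\{u_{2j},u_{2j+1}\}<30\ell$. By Doob's inequality and Lemma 4,

$$\mathbf E\max_{k\le t\Lambda^2}\Big|\sum_{j<k}\mathbf 1\{u_{2j}\notin I\}\,\delta_{2j}\Big|^2\le C\sum_{j\le t\Lambda^2}\mathbf P(u_{2j}\notin I)=o(\Lambda^2).$$

Together with Lemma 3(c) for $H=4\ell$, this shows that

$$\tilde S_k=\sum_{j<k}\mathbf 1\{u_{2j}\in I\}\,(u_{2j+2}-u_{2j})$$

satisfies $\max_{k\le t\Lambda^2}|\tilde S_k-S_k|=o_P(\Lambda)$.

Work on $\mathcal G$, and let $y_k$ be the point of $I$ nearest to $u_{2k}$. By Lemma 3(a), $|y_k-u_{2k}|\le C\ell$. Since the steps of $u_{2k}$ are at most $8\ell$, the increment of $y-\tilde S$ from $k$ to $k+1$ can be positive only if $y_{k+1}\le28\ell$. It can be negative only if $y_{k+1}\ge\Lambda-28\ell$.

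Let $\bar y$ be the exact reflection of $\tilde S$ in $[0,\Lambda]$. Thus $\bar y_0=0$, and $\bar y_{k+1}$ is the point of $[0,\Lambda]$ nearest to $\bar y_k+\tilde S_{k+1}-\tilde S_k$. If $y_{k+1}-\bar y_{k+1}>28\ell$, then $y_{k+1}>28\ell$ and $\bar y_{k+1}<\Lambda$, so

$$y_{k+1}-y_k\ \le\ \tilde S_{k+1}-\tilde S_k\ \le\ \bar y_{k+1}-\bar y_k.$$

Since $y_0-\bar y_0=20\ell$, the difference $y-\bar y$ can never exceed $28\ell$. The symmetric argument bounds $\bar y-y$. Hence $u_{2k}=\bar y_k+O(\ell)$.

By (12) and the continuity of reflection, the $R$ copies of $u_{2\lfloor t\Lambda^2\rfloor}/\Lambda$ converge jointly to copies of $\Gamma_t$. By Lemma 3(a), those of $u_{2\lfloor t\Lambda^2\rfloor+1}/\Lambda$ converge with them to copies of $1-\Gamma_t$.

Finally, given $\mathcal F_\nu$, the RV $f_1^{(\nu+1)}$ is centered Gaussian with variance $V_\nu+\tau_n^2Q_\nu\in[V_\nu,CV_\nu]$. Therefore $\log|f_1^{(\nu+1)}|=u_\nu+O_P(1)$, and Lemma 1 completes the proof. ∎
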